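\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newcommand{\An}{\operatorname{An}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\Zt}{\mathbb{Z}_2}

\title{d-Separation with Feedback and Hidden Variables --\\
Limits of Representation by Partially Oriented Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K{\l}opotek \cite{Kl} argued that conditional independence should be read from a partially oriented graph, which involves no arbitrary choice. He asked for an extension to hidden variables that keeps no information outside the graph. For acyclic networks, partial ancestral graphs provide one.

This paper shows that no small graph of this kind exists for d-separation when feedback and hidden variables are both allowed. We require only that a description determine the independence relations and respect renaming of the $n$ observed variables. For $n\ge 8$, marks on tuples of $\lfloor n/4\rfloor$ variables do not suffice, whatever the marks mean, while marks on tuples of $\lfloor n/4\rfloor+8$ variables do. If only pairs are marked but auxiliary nodes may be added, then for large $n$ some networks need at least $2^{(n-9)/16}$ nodes, and $n+2^{n/2}n^8$ nodes always suffice. Even without hidden variables, marks on pairs fail for a feedback network with eight nodes. No complexity assumption is used.
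\end{abstract}

\section{Introduction}

Independence data rarely single out one causal network. An analyst who reports one of the networks that fit the data also reports many details that the data do not support. It is therefore usual to report a graph that stands for all of them.

For directed acyclic graphs (dags) this is the partially oriented graph (pog), also called the essential graph \cite{VP,Meek,AMP}. K{\l}opotek \cite{Kl} introduced p-d-separation in order to reason about independence in the pog itself, without first orienting the remaining edges arbitrarily. He closed by asking that this be carried over to hidden variables, and that side information, such as lists of rejected head-to-head meetings, be absorbed into the graph.

How far can this programme be taken?

For acyclic networks with hidden variables it succeeds. The partial ancestral graph has marks on edges only and determines the equivalence class \cite{ARS,Zh}. Meek and Sadeghi \cite{MS} recently gave a canonical graph for every mixed graph that is equivalent to an acyclic one. Partial ancestral graphs also work for feedback networks under $\sigma$-separation \cite{MC}.

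Linear feedback systems, however, obey d-separation \cite{Sp}, and for this criterion less is known. In the absence of hidden variables, Richardson \cite{Ri1,Ri2} described the equivalence classes by graphs in which certain triples are underlined. He also showed that equivalence cannot be checked on local subgraphs. This does not exclude a small description, because a mark may depend on distant parts of the network. Claassen and Mooij \cite{CM} simplified his characterization and conjectured that it extends to hidden confounders by means of ``(virtual) collider triples with order''. Yao and Mooij \cite{YM} note that it is unclear how to extend the graphs of \cite{CM} to hidden variables.

We show that the programme fails in this last case, and we measure by how much. The length of the tuples that must be marked is $n/4$, up to an additive constant. If long tuples are traded for auxiliary nodes, the number of nodes needed in the worst case is $2^{\Theta(n)}$. The lower bounds hold for every set of marks and every method of reading them.

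\section{A review of d-separation in networks with feedback}

Fix a set $V$ of $n$ \emph{observed} nodes. We write $Q+a$ and $Q-a$ for adding and removing one element, and $[m]$ for $\{1,\dots,m\}$.

\begin{df}
A \emph{network} is a finite directed graph $G$ without self-loops whose node set contains $V$. Directed cycles are allowed. The nodes outside $V$ are \emph{hidden}. The set $\An(Q)$ consists of $Q$ and all its ancestors. The \emph{moral graph} of $\An(Q)$ is the undirected graph on $\An(Q)$ that joins two nodes if they are joined in $G$ or have a common child in $\An(Q)$.
\end{df}

For distinct $x,y\in V$ and $Z\subseteq V\setminus\{x,y\}$, we write $I(x,y|Z)$ if $Z$ d-separates $x$ from $y$. We use two standard forms of this criterion, both valid in the presence of cycles \cite{Sp,Ei,FM}. A walk may repeat nodes and edges, and may traverse an edge in either direction.

\begin{thm}\label{dsep}
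The following are equivalent.
\begin{enumerate}
\item $I(x,y|Z)$ fails.
\item The moral graph of $\An(Z+x+y)$ contains a path from $x$ to $y$ that avoids $Z$.
\item There is a walk from $x$ to $y$ on which an inner occurrence of a node is head-to-head if and only if that node is in $Z$.
\end{enumerate}
\end{thm}

\begin{df}
The \emph{model} of a network is the set $M$ of all statements $I(x,y|Z)$ that hold in it. For a permutation $\sigma$ of $V$, the model obtained by renaming the nodes according to $\sigma$ is denoted $\sigma M$.
\end{df}

Two sets are d-separated exactly when all pairs of their elements are, so statements about sets need not be listed. The model consists of the vanishing partial correlations among observed variables that are entailed by linear equations with graph $G$ and independent errors \cite{Sp}.

\section{The representation problem}

We ask two things of a description of models.

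\medskip\noindent
\textbf{Principle N (neutrality):} Renaming the variables of a model renames its description in the same way.

\smallskip\noindent
\textbf{Principle C (completeness):} Different models have different descriptions.

\medskip
Principle N expresses the absence of arbitrary choices. It forbids, for example, orienting an undetermined edge by alphabetical order. We apply the two principles to two kinds of description, each for a class of models closed under renaming.

\begin{df}
A \emph{$k$-marking} assigns to each model $M$ of the class a function $\mu_M$ from $V^k$ to an arbitrary set of marks, such that
\begin{itemize}
\item[(N)] $\mu_{\sigma M}(\sigma v_1,\dots,\sigma v_k)=\mu_M(v_1,\dots,v_k)$ for all $\sigma$ and all $v_1,\dots,v_k$;
\item[(C)] $\mu_M=\mu_{M'}$ only if $M=M'$.
\end{itemize}
\end{df}

Entries of a tuple may repeat, so marks on shorter tuples are included.

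\begin{df}
A \emph{marked graph} is a finite set $X\supseteq V$ with an arbitrary mark on each element of $X\times X$. Isomorphisms preserve marks. A \emph{graph representation} assigns to each model $M$ of the class a marked graph $X(M)$, such that
\begin{itemize}
\item[(N)] every permutation $\sigma$ of $V$ extends to an isomorphism $X(M)\to X(\sigma M)$;
\item[(C)] the identity of $V$ extends to an isomorphism $X(M)\to X(M')$ only if $M=M'$.
\end{itemize}
\end{df}

The auxiliary nodes of $X(M)$ need no names. They may stand for hidden variables, sets of variables, constraints or anything else. Composing isomorphisms shows that
\begin{equation}\label{aut}
\sigma \text{ extends to an automorphism of } X(M) \iff \sigma M=M .
\end{equation}

The pog is a $2$-marking of the models of dags, and the partial ancestral graph is a $2$-marking of the models of dags with hidden nodes. The problem is to find the least $k$, and the least size of $X(M)$, for the class of all models.

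We do not prescribe how independence is read from a description. For the pog, the particular rule of \cite{Kl} needs a correction, since it inspects only trails on which no two consecutive edges are bridged by a third edge. The dag with edges $a\to b$, $c\to b$, $b\to d$, $c\to d$ is its own pog. Given $b$, its only active simple trail from $a$ to $d$ is $a\to b\leftarrow c\to d$, and the last two edges of this trail are bridged. The pog nevertheless determines the model, which is all that Principle C asks.

\begin{df}
Models $M$ and $M'$ are \emph{$k$-indistinguishable} if for every $T\subseteq V$ with $|T|\le k$ there is a permutation $\tau$ that fixes each node of $T$ and satisfies $\tau M=M'$.
\end{df}

\begin{lem}\label{crit}
A class has a $k$-marking if and only if no two different models in it are $k$-indistinguishable.
\end{lem}

\begin{proof}
If $\tau$ fixes the tuple $v$ and $\tau M=M'$, then (N) gives $\mu_{M'}(v)=\mu_M(v)$. Hence $k$-indistinguishable models have the same marks. Conversely, let $\mu_M(v)$ be the orbit of the pair $(M,v)$ under all permutations of $V$. Then (N) holds, and $\mu_M=\mu_{M'}$ means that $M$ and $M'$ are $k$-indistinguishable.
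\end{proof}

\section{From parity to a lower bound on marks}

All our examples have the following form.

\begin{df}
A \emph{block network} consists of parentless nodes, called \emph{sources}, and of disjoint sets of further nodes, called \emph{blocks}. Any two nodes of one block are joined by edges in both directions. Every other edge leads from a source to a node of a block. The \emph{inputs} of a block are the sources that have a child in it. Its \emph{couples} are the pairs of sources that have a common child in it.
\end{df}

\begin{lem}\label{block}
In a block network, call a block \emph{open} if it meets a given set $Q$. The moral graph of $\An(Q)$ has exactly the following edges: all pairs within an open block, all pairs formed by a node of an open block and an input of that block, and all couples of open blocks. In particular, the model depends only on the blocks, their inputs and their couples.
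\end{lem}

\begin{proof}
The set $\An(Q)$ consists of $Q$, the open blocks and their inputs. If an input has the child $w$ in a block, then every other node of that block is also a parent of $w$. So the input is joined to the whole block. Two sources are joined exactly when they have a common child in an open block. Nodes of different blocks are not adjacent and have no common child.
\end{proof}

Thus conditioning on a whole block switches on all its couples at once, and does not join different couples to each other. We use this to compute a parity. The construction adapts the twisted pairs of Cai, F\"urer and Immerman \cite{CFI}. Directed cycles that open several head-to-head nodes together were used by Mogensen \cite{Mo} for a different separation criterion.

\begin{df}
Let $m\ge1$ and $c\in\Zt^m$. The \emph{ladder} $L(c)$ has sources $h_{i,p}$ for $0\le i\le m$, $p\in\Zt$, and blocks
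\[
B_{i,t}=\{(i,t,0),(i,t,1)\},\qquad i\in[m],\ t\in\Zt .
\]
Its edges outside the blocks are
\[
h_{i-1,p}\ \longrightarrow\ (i,t,p)\ \longleftarrow\ h_{i,\,p+t+c_i}.
\]
The blocks $B_{i,0}$ and $B_{i,1}$ form \emph{layer} $i$. The \emph{flip} $e_i$ exchanges $(i,0,p)$ with $(i,1,p)$ for every $p$ and fixes all other nodes.
\end{df}

\begin{thm}\label{lowmark}
Let $n\ge8$. The class of all models has no $\lfloor n/4\rfloor$-marking. The class of models of networks without hidden nodes has no $2$-marking.
\end{thm}

\begin{proof}
Let $m\ge1$ with $4m+4\le n$. In $L(c)$ observe the blocks and the four sources $h_{0,p}$, $h_{m,p}$. Add isolated observed nodes to reach $n$.

Let $f_i$ exchange $h_{i,0}$ and $h_{i,1}$. The inputs of $B_{i,t}$ do not depend on $c$, and its couples are the two pairs $\{h_{i-1,p},h_{i,p+t+c_i}\}$. So renaming by $f_i$ has the same effect on inputs and couples as changing $c_i$ and $c_{i+1}$, where indices outside $[m]$ are ignored. For $0<i<m$ this renames only hidden nodes. By Lemma \ref{block}, the model of $L(c)$ therefore depends only on $s=\sum_i c_i\in\Zt$. Call it $M_s$.

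The models $M_0$ and $M_1$ differ. Let $Z=\bigcup_i B_{i,0}$. After $Z$ is deleted from the moral graph of $\An(Z)$, two disjoint paths of sources remain, and the one starting at $h_{0,0}$ ends at $h_{m,s}$. Hence $I(h_{0,0},h_{m,1}|Z)$ holds in $M_0$ and fails in $M_1$.

Each of the $m+2$ permutations $f_0,e_1,\dots,e_m,f_m$ of $V$ has the effect of changing one coordinate of $c$, and so maps $M_0$ to $M_1$. They move pairwise disjoint sets of nodes. Any $m+1$ nodes are therefore fixed by one of them, so $M_0$ and $M_1$ are $(m+1)$-indistinguishable.

The first assertion follows from Lemma \ref{crit} with $m=\lfloor n/4\rfloor-1$. For the second take $m=1$, where no node is hidden.
\end{proof}

In particular, the underlined triples of \cite{Ri1} cannot be replaced by any system of edge marks.

\section{From jumps to a matching upper bound}

We now show that the fraction $1/4$ is the right one. The idea is to recover from the model some groups of at least two nodes on which feedback acts. A model will be determined by questions that name a union of such groups and a few further nodes. There are at most $n/2$ groups, and a union can be specified by naming either the groups inside it or those outside it.

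\begin{df}
For $Q\subseteq V$, let $\Gamma(Q)$ be the undirected graph on $Q$ in which $u$ and $v$ are adjacent if $I(u,v|Q-u-v)$ fails. A node $z\in Q$ is \emph{terminal} in $Q$ if $z\notin\An(Q-z)$.
\end{df}

The graph $\Gamma(Q)$ depends only on the model. Being terminal depends on the network.

\begin{lem}\label{gamma}
Let $Z+x+y\subseteq Q\subseteq V$.
\begin{enumerate}
\item[(a)] If $Z$ separates $x$ from $y$ in $\Gamma(Q)$, then $I(x,y|Z)$ holds. The converse is true if $Q\subseteq\An(Z+x+y)$.
\item[(b)] If $z\in Q$ is not terminal in $Q$, then every edge of $\Gamma(Q)$ that avoids $z$ is an edge of $\Gamma(Q-z)$.
\end{enumerate}
\end{lem}

\begin{proof}
By Theorem \ref{dsep}, two nodes are adjacent in $\Gamma(Q)$ exactly when the moral graph of $\An(Q)$ joins them by a path with no inner node in $Q$. So $Z$ separates $x$ from $y$ in $\Gamma(Q)$ exactly when it does so in that moral graph. That graph contains the moral graph of $\An(Z+x+y)$, and equals it if $Q\subseteq\An(Z+x+y)$. This proves (a). Part (b) follows because $\An(Q-z)=\An(Q)$.
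\end{proof}

\begin{lem}\label{chain}
Let $E$ be a set of nodes terminal in $Q$, and put $Q_0=Q\setminus E$. Let $\Lambda$ be the graph on $Q$ in which $w$ and $w'$ are adjacent if they are adjacent in $\Gamma(Q_0\cup\{w,w'\})$. Let $E'\subseteq E$. Two nodes of $Q_0\cup E'$ are adjacent in $\Gamma(Q_0\cup E')$ if and only if $\Lambda$ joins them by a path with all inner nodes in $E'$.
\end{lem}

\begin{proof}
Call a walk a \emph{$P$-walk} if its inner occurrences are head-to-head exactly when they lie in $P$. Every walk from $u$ to $v$ contains a walk from $u$ to $v$ with no inner occurrence of $u$ or $v$. Hence, by Theorem \ref{dsep}, distinct nodes of $P$ are adjacent in $\Gamma(P)$ exactly when a $P$-walk joins them. Put $P=Q_0\cup E'$.

Cut a $P$-walk at its inner occurrences of nodes of $E'$. A piece with ends $w\ne w'$ is a $(Q_0\cup\{w,w'\})$-walk, so it gives an edge of $\Lambda$. These edges contain the required path.

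Conversely, take such a path in $\Lambda$. For each of its edges $ww'$ choose a $(Q_0\cup\{w,w'\})$-walk with no inner occurrence of $w$ or $w'$. Every node on this walk lies in $\An(Q_0\cup\{w,w'\})$. So no other node of $E$ occurs on it, and it is a $P$-walk. If $w\in E$, the edge at $w$ points into $w$. Otherwise $w$ would be an ancestor of $w'$ or of a head-to-head node in $Q_0$, and would not be terminal. The same holds for $w'$. The chosen walks therefore meet head-to-head, and together they form a $P$-walk.
\end{proof}

\begin{df}
A set $C\subseteq V$ with $|C|\ge2$ is a \emph{jump} of a model if there are $x,y,Z$ outside $C$ such that $I(x,y|Z)$ and $I(x,y|Z\cup C)$ hold, while $I(x,y|Z\cup C')$ fails for every nonempty proper subset $C'$ of $C$.

Merge overlapping jumps repeatedly. The resulting disjoint sets are the \emph{clusters}. A node in no cluster is \emph{free}. A union of clusters and free nodes is \emph{closed}.
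\end{df}

\begin{lem}\label{jump}
In any network, the nodes of a jump of its model are ancestors of one another. Consequently $\An(Q)\cap V$ is closed for every $Q$.
\end{lem}

\begin{proof}
Let $C,x,y,Z$ be as in the definition, and put $P=Z+x+y$. No $c\in C$ lies in $\An(P)$. Otherwise adding $c$ to $Z$ would leave the moral graph unchanged, and $I(x,y|Z+c)$ would hold.

Fix $c\in C$ and put $C'=C\cap\An(c)$. Then $\An(P\cup C')\cap C=C'$. If $C'\ne C$, the moral graph of $\An(P\cup C')$ contains a path from $x$ to $y$ that avoids $Z\cup C'$. This path avoids all of $Z\cup C$ and lies in the moral graph of $\An(P\cup C)$. That contradicts $I(x,y|Z\cup C)$. So $C\subseteq\An(c)$.
\end{proof}

\begin{df}
A \emph{query} is a triple $(R,x,y)$, where $x\ne y$ and $R\subseteq V$ is the union of some clusters, the set $\{x,y\}$ and at most four further nodes. Its \emph{hull} $R^*$ is the union of $R$ with all inclusion-minimal sets $Y\subseteq V\setminus R$ for which $I(x,y|(R-x-y)\cup Y)$ holds. Its \emph{answer} is the graph $\Gamma(R^*)$, including its node set.
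\end{df}

In every network with the given model,
\begin{equation}\label{hull}
R^*\subseteq\An(R).
\end{equation}
Indeed, by the moral graph criterion the independence in the definition survives when $Y$ is replaced by $Y\cap\An(R)$.

\begin{thm}\label{det}
Two models with the same clusters and the same answers to all queries are equal.
\end{thm}

\begin{proof}
Let $M,M'$ be the models of networks $G,G'$, and use primes for objects belonging to $M'$.

It is enough to show that $\Gamma(Q)=\Gamma'(Q)$ for all closed $Q$. For suppose this is known, and let $I(x,y|Z)$ hold in one of the networks. The observed nodes of $\An(Z+x+y)$ in that network form a closed set $Q$. By Lemma \ref{gamma}(a), $Z$ separates $x$ from $y$ in $\Gamma(Q)=\Gamma'(Q)$, and so $I(x,y|Z)$ holds in the other network too.

Suppose then that $Q$ is an inclusion-minimal closed set with $\Gamma(Q)\ne\Gamma'(Q)$. We may assume that some $x,y$ are adjacent in $\Gamma(Q)$ and not in $\Gamma'(Q)$. Let $E$ be the set of free nodes $z\in Q-x-y$ such that $x,y$ are not adjacent in $\Gamma(Q-z)$.

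\emph{Step 1: $|E|\le4$.} Suppose $|E|\ge5$. By Lemma \ref{gamma}(b), every node of $E$ is terminal in $Q$ for $G$. Form $\Lambda$ as in Lemma \ref{chain}. It has a path from $x$ to $y$ with all inner nodes in $E$. By the same lemma and the definition of $E$, every such path passes through all of $E$.

Let $z\in E$, and let $u,v$ be its neighbours on this path. Suppose that in $G'$ the node $z$ is an ancestor of some $q\in Q-z$. The set
\[
P=(Q\setminus E)\cup\{u,z,v,q\}
\]
is a proper closed subset of $Q$, and so is $P-z$. By Lemma \ref{chain}, $u$ and $v$ are adjacent in $\Gamma(P)=\Gamma'(P)$. By Lemma \ref{gamma}(b) for $G'$, they are adjacent in $\Gamma'(P-z)=\Gamma(P-z)$. So $\Lambda$ joins $u$ to $v$ by a path with all inner nodes in $E-z$. This allows the path from $x$ to $y$ to bypass $z$, which is impossible.

Hence every node of $E$ is terminal in $Q$ for $G'$ as well. By minimality of $Q$ we have $\Lambda'=\Lambda$. Lemma \ref{chain} for $G'$ now makes $x$ and $y$ adjacent in $\Gamma'(Q)$, a contradiction.

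\emph{Step 2.} Let $R$ be the union of the clusters contained in $Q$, the set $\{x,y\}$ and $E$. By Step 1, $(R,x,y)$ is a query. Call $Y\subseteq Q\setminus R$ \emph{good} if $I(x,y|(R-x-y)\cup Y)$ holds in $M'$. The set $Q\setminus R$ is good. We claim that none of its proper subsets is.

Otherwise take a maximal good proper subset $Y$, and put $C=(Q\setminus R)\setminus Y$. Every $z\in C$ is free and lies outside $E$, so $x,y$ are adjacent in $\Gamma(Q-z)=\Gamma'(Q-z)$. This excludes $|C|=1$. By maximality of $Y$, the set $C$ is then a jump of $M'$. But its nodes are free, so the claim follows.

Thus $Q$ is contained in the hull $R^*$, which is the same for both models. By \eqref{hull}, $R^*\subseteq\An(Q)$ in $G'$. Lemma \ref{gamma}(a) for $G'$ shows that $Q-x-y$ separates $x$ from $y$ in $\Gamma'(R^*)=\Gamma(R^*)$. Lemma \ref{gamma}(a) for $G$ then gives $I(x,y|Q-x-y)$ in $M$, contrary to the choice of $x$ and $y$.
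\end{proof}

\begin{thm}\label{up}
The class of all models has an $(\lfloor n/4\rfloor+8)$-marking. It also has a graph representation with at most $n+2^{n/2}n^8$ nodes.
\end{thm}

\begin{proof}
Let $M,M'$ be $(\lfloor n/4\rfloor+8)$-indistinguishable. By fixing any two nodes we see that they have the same clusters. Take a query $(R,x,y)$, let $U$ be the union of the clusters used to form it, and let $u,v\in V$.

There are at most $n/2$ clusters. So either those inside $U$ or those outside $U$ number at most $\lfloor n/4\rfloor$. Form $T$ from one node of each cluster in the smaller family, together with $x,y,u,v$ and the at most four further nodes of the query. Let $\tau$ fix each node of $T$ and satisfy $\tau M=M'$. Then $\tau$ permutes the clusters and preserves each one in the smaller family. Hence $\tau U=U$ and $\tau R=R$, and $\tau$ carries the answer in $M$ to the answer in $M'$.

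Since $\tau$ fixes $u$ and $v$, the two answers agree on whether these nodes are present and whether they are adjacent. As $u,v$ were arbitrary, the answers are equal. So $M=M'$ by Theorem \ref{det}, and Lemma \ref{crit} gives the marking.

For the graph representation, mark each pair of $V$ according to whether it lies in one cluster. Add an auxiliary node $(R,x,y,u,v)$ whenever $(R,x,y)$ is a query and $u,v$ are equal or adjacent nodes of its answer. Mark the pair formed by this node and $w\in V$ with the truth values of $w\in R$, $w=x$, $w=y$, $w=u$ and $w=v$. Give all remaining pairs one common mark. Then (N) is clear. The clusters and the answers can be read off, so (C) follows from Theorem \ref{det}. Finally, there are at most $2^{n/2}n^6$ queries.
\end{proof}

\section{From symmetry to an exponential lower bound}

Auxiliary nodes can replace long tuples: a ladder is itself a small graph that records a parity. To do so, however, it arranges the layers in an order. We now modify the ladder so that its model no longer reveals this order.

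\begin{df}
The \emph{padded ladder} is the block network obtained from $L(0)$ as follows. Enlarge each block $B_{i,t}$ by two nodes $(i,t,2)$ and $(i,t,3)$, and add two one-node blocks $\{x\}$ and $\{y\}$. Add edges from $h_{0,0}$ to $x$ and to every $(i,t,2)$. Add edges from $h_{m,0}$ to $y$ and to every $(i,t,3)$. All sources are hidden, and the other $8m+2$ nodes are observed.
\end{df}

\begin{lem}\label{pad}
In the padded ladder, $I(u,v|Z)$ holds if and only if $\{u,v\}=\{x,y\}$, the set $Z$ is a union of blocks, and one of the following is true.
\begin{enumerate}
\item Some layer has no block in $Z$.
\item Every layer $i$ has exactly one block $B_{i,t_i}$ in $Z$, and $\sum_i t_i=1$ in $\Zt$.
\end{enumerate}
\end{lem}

\begin{proof}
We use Lemma \ref{block}. Every $B_{i,t}$ now has both $h_{0,0}$ and $h_{m,0}$ among its inputs, and its couples are unchanged.

If $\{u,v\}\ne\{x,y\}$, one of these two hidden sources is adjacent to both $u$ and $v$ in the moral graph. So let $\{u,v\}=\{x,y\}$. If an open block $B_{i,t}$ has a node $w\notin Z$, then $x,h_{0,0},w,h_{m,0},y$ is a path that avoids $Z$.

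It remains to consider a union of blocks $Z$. Then $x$ and $y$ are connected exactly when the couples of the blocks in $Z$ join $h_{0,0}$ to $h_{m,0}$. A layer with no block in $Z$ prevents this. If each layer has exactly one block in $Z$, the couples form two disjoint paths, and the one starting at $h_{0,0}$ ends at $h_{m,\sum t_i}$. If each layer has a block in $Z$ and some layer has two, we can select one block per layer with $\sum t_i=0$, and so a connection exists.
\end{proof}

Let the flips $e_i$ act on the enlarged blocks by the same rule as before. Let a permutation $\pi$ of $[m]$ act by $(i,t,p)\mapsto(\pi i,t,p)$. All these maps fix the nodes of $V$ outside the layers. Let $D$ be the group generated by the permutations of layers and the products $e_ie_j$. By Lemma \ref{pad}, the model of the padded ladder is preserved by $D$ and is not preserved by $e_1$.

We shall show that a small marked graph cannot behave in this way. Exponential bounds of this type are known for graphs whose full automorphism group is alternating \cite{Li} and for symmetric circuits \cite{DW}, and the use of supports is standard there. In our setting, as in \cite{JOT}, the auxiliary nodes may have further symmetries of their own, so we prove the required statement in full. We quote two results on permutation groups.

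\begin{thm}[{see \cite[Theorem 5.2A]{DM}}]\label{dm}
Let $m\ge10$ and $1\le r\le m/4$. For every subgroup of $\Alt([m])$ of index less than $\binom mr$ there is a set $\Delta\subseteq[m]$ with $|\Delta|<r$ such that the subgroup preserves $\Delta$ and contains $\Alt([m]\setminus\Delta)$.
\end{thm}

The set $\Delta$ is unique, because its complement is the only orbit with more than $m/2$ points.

\begin{thm}[{Babai \cite[Theorem 1.3.1(a)]{Ba}}]\label{babai}
Let $H$ be a permutation group on a finite set $X$. Let $\varphi$ be a homomorphism from $H$ onto $\Alt(\Omega)$, where $|\Omega|>\max\{8,\,2+\log_2|X|\}$. Call $z\in X$ \emph{unaffected} if $\varphi$ maps the stabilizer of $z$ onto $\Alt(\Omega)$. Then $\varphi$ maps the pointwise stabilizer of the set of all unaffected points onto $\Alt(\Omega)$.
\end{thm}

\begin{lem}\label{ext}
Let $m$ be sufficiently large, and let $X$ be a marked graph with $|X|<2^{m/2}$. If every element of $D$ extends to an automorphism of $X$, then so does $e_1$.
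\end{lem}

\begin{proof}
Put $r=\lfloor m/9\rfloor$ and $k=2r$. We have $\binom mr=2^{(\log_29-8/3+o(1))m}$, and $\log_29-8/3>0.503$. So for large $m$,
\begin{equation}\label{num}
|X|<\binom mr
\qquad\text{and}\qquad
m-2k\ge\frac{5m}{9}>\max\{8,\,2+\log_2|X|\}.
\end{equation}
We first attach a small set of layers to each node of $X$. We then show that a permutation which extends over every small set of layers extends over all of them.

\medskip
\emph{Step 1: supports.}
Let $H$ be the group of automorphisms of $X$ that act on $V$ as an element of $D$ inducing an even permutation of the layers. Let $\psi:H\to\Alt([m])$ be the action on layers, which is surjective, and let $K$ be its kernel. Then $\Alt([m])=H/K$ permutes the $K$-orbits in $X$. By \eqref{num}, Theorem \ref{dm} applies to the stabilizer of each orbit $Kz$. Call the resulting set the \emph{support} $S(z)$. We have $|S(z)|<r$, and uniqueness gives
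\[
S(gz)=\psi(g)S(z)\qquad(g\in H).
\]
In particular $K$ preserves supports. For $W\subseteq[m]$ put $X_W=\{z\in X:S(z)\subseteq W\}$. We need the following fact.

\begin{itemize}
\item[$(*)$] If $|W|\le2k$ and $a,b\in[m]\setminus W$, there is $s\in H$ that fixes $X_W$ pointwise and such that $\psi(s)$ fixes $W$ pointwise and sends $b$ to $a$.
\end{itemize}

To see this, let $H_W=\psi^{-1}(\Alt([m]\setminus W))$ and $z\in X_W$. Every $g\in H_W$ preserves $Kz$, so $\kappa g$ fixes $z$ for some $\kappa\in K$. Thus every node of $X_W$ is unaffected for the restriction of $\psi$ to $H_W$. Now $(*)$ follows from Theorem \ref{babai} and \eqref{num}.

\medskip
\emph{Step 2: a local-to-global statement.}
For $U\subseteq[m]$, a \emph{$U$-map} is a permutation of $X_U$ that preserves marks and the support of each node. It restricts to a $W$-map for every $W\subseteq U$. For $A\subseteq U$ put
\[
F(A,U)=(V\cap X_U)\ \cup\ \bigcup_{a\in A}X_{U-a}.
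\]
A \emph{prescription} on $(A,U)$ is a support-preserving permutation $\beta$ of $F(A,U)$ whose restriction to $X_{U-a}$ is a $(U-a)$-map for each $a\in A$. For $A\subseteq W\subseteq U$, it restricts to a prescription on $(A,W)$. A \emph{solution on $W$} is a $W$-map that agrees with $\beta$ on $F(A,W)$. We prove the following for $d=0,\dots,k$.

\begin{itemize}
\item[$(P_d)$] Let $|A|=k-d$. If a prescription on $(A,U)$ has a solution on every $W$ with $A\subseteq W\subseteq U$ and $|W\setminus A|\le2d$, then it has a solution on $U$.
\end{itemize}

The induction on $d$ is in the spirit of the stability arguments for FI-modules in \cite{CE}. If $d=0$, the supports of two nodes cannot together cover $A$. So any two nodes of $X_U$ lie in a common $X_{U-a}$ with $a\in A$, and the prescription is itself a $U$-map.

Now let $d\ge1$, assume $(P_{d-1})$, and fix $A$ with $|A|=k-d$. We first prove an extension property.

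\begin{itemize}
\item[$(**)$] Let $A\subseteq U$, $|U\setminus A|\ge2d-1$ and $a\in[m]\setminus U$. Every $U$-map $g$ that is the identity on $F(A,U)$ extends to a $(U+a)$-map that is the identity on $F(A,U+a)$.
\end{itemize}

We have $F(A+a,U+a)=X_U\cup F(A,U+a)$. Let $\gamma$ be $g$ on the first part and the identity on the second. The two rules agree on the overlap $F(A,U)$, and $\gamma$ is a prescription on $(A+a,U+a)$.

Let $A\subseteq W\subseteq U$ with $|W\setminus A|\le2d-2$. Then $|W|\le2k$, and there is some $b\in U\setminus W$. Take $s$ from $(*)$. It maps $X_{W+b}$ onto $X_{W+a}$, and $F(A,W+b)$ onto $F(A,W+a)$. So $sgs^{-1}$ defines a $(W+a)$-map that is the identity on $F(A,W+a)$. This map equals $g$ on $X_W$, because $s$ fixes $X_W$ pointwise. It is therefore a solution of $\gamma$ on $W+a$. By $(P_{d-1})$, $\gamma$ has a solution on $U+a$, which proves $(**)$.

We now prove $(P_d)$ by induction on $|U|$. Let $\beta$ be a prescription that satisfies its hypothesis. If $|U\setminus A|\le2d$ there is nothing to prove, so assume $|U\setminus A|\ge2d+1$. By induction, $\beta$ has a solution $t_b$ on $U-b$ for each $b\in U\setminus A$. Fix $a\in U\setminus A$. The maps $\beta$ and $t_a$ agree on their common domain, and together they form a prescription $\beta'$ on $(A+a,U)$.

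Let $b\in U\setminus(A+a)$. The restriction of $t_b^{-1}t_a$ to $X_{U-a-b}$ is a $(U-a-b)$-map that is the identity on $F(A,U-a-b)$. By $(**)$ it extends to a $(U-b)$-map $g$ that is the identity on $F(A,U-b)$. Then $t_bg$ agrees with $\beta$ on $F(A,U-b)$ and with $t_a$ on $X_{U-a-b}$. So it is a solution of $\beta'$ on $U-b$.

Every $W$ with $A+a\subseteq W\subseteq U$ and $|W\setminus(A+a)|\le2d-2$ omits some such $b$. Hence $(P_{d-1})$ gives a solution of $\beta'$ on $U$. This is also a solution of $\beta$, and $(P_d)$ is proved.

\medskip
\emph{Step 3: conclusion.}
Each $e_1e_j$ extends to an element of $K$. So $e_1$ preserves the $K$-orbits in $V$, and hence the supports. It is therefore a prescription on $(\emptyset,[m])$.

Let $|W|\le2k$, and choose $j\in[m]\setminus W$. For a node of layer $j$, the stabilizer of its $K$-orbit fixes $j$, so its support contains $j$. Thus $X_W$ contains no node of layer $j$, and an extension of $e_1e_j$ restricts to a solution on $W$. By $(P_k)$ there is a solution on $[m]$. This is an automorphism of $X$ that extends $e_1$.
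\end{proof}

We can now collect the bounds.

\begin{thm}\label{main}
Consider the d-separation models of directed networks with $n$ observed nodes, where cycles and hidden nodes are allowed.
\begin{enumerate}
\item For $n\ge8$, the least $k$ for which these models have a $k$-marking satisfies
\[
\lfloor n/4\rfloor+1\ \le\ k\ \le\ \lfloor n/4\rfloor+8 .
\]
\item For all sufficiently large $n$, there is a network with $O(n)$ nodes and edges whose model receives at least $2^{(n-9)/16}$ nodes in every graph representation. There is a graph representation that never uses more than $n+2^{n/2}n^8$ nodes.
\end{enumerate}
\end{thm}

\begin{proof}
Part 1 and the upper bound in part 2 are Theorems \ref{lowmark} and \ref{up}. For the remaining bound let $m=\lfloor(n-2)/8\rfloor\ge(n-9)/8$. Let $M$ be the model of the padded ladder, with isolated observed nodes added to reach $n$. By Lemma \ref{pad} and \eqref{aut}, every element of $D$ extends to an automorphism of $X(M)$, and $e_1$ does not. Lemma \ref{ext} gives $|X(M)|\ge2^{m/2}$.
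\end{proof}

\section{Discussion and Conclusions}

The aim of \cite{Kl} was to express all independence information in one graph without making unsupported choices. For acyclic networks this can be done on the observed nodes, with marks on edges only. With feedback, edge marks no longer suffice. With feedback and hidden variables together, one arbitrarily chosen network may describe a model in linear size, while every neutral marked graph for it has exponential size.

Theorem \ref{lowmark} also limits the form of any equivalence theorem. The criteria of \cite{VP,ARS,CM} say that two networks are equivalent exactly when they agree on certain features of pairs, triples or quadruples of nodes. Any criterion of this kind that does not depend on the names of the variables yields a $k$-marking with bounded $k$. So none exists for d-separation with feedback and hidden variables, even if the features are defined recursively or are hard to compute. The conjecture of \cite{CM} is stated informally. If it is read as proposing a criterion of this kind, it is false.

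The obstruction is different from computational hardness. For local independence graphs, equivalence is coNP-complete \cite{Mo}, and yet each class has a greatest element, which is a canonical graph on the observed nodes \cite{MH}.

Our results concern d-separation. They do not apply to $\sigma$-separation, and they do not exclude small summaries that give up Principle C. The exponential lower bound depends on the classification of finite simple groups through Theorem \ref{babai}, while the other bounds are elementary. The exact additive constant in the first part of Theorem \ref{main} remains open. So does the coefficient of $n$ in the exponent of the second part, which lies between $1/16$ and $1/2$.

\end{document}
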